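# The Price of Keeping the Improved Policy in Value-Improved Actor Critic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-improved actor-critics compute a second, greedier policy at every iteration, use it to update the critic, and then discard it. In this work we ask how often an actor that can represent this policy could afford to keep it. We answer with matching upper and lower bounds for a natural policy gradient actor and the operator that retains the best $\ell$ of $n$ sampled actions. Let $b=n-\ell+1$. The worst-case error after $t$ iterations is $O(1/t)$ if and only if the improved policy is kept finitely often. If it is kept at iterations $1,R,R^2,\dots$, the error decays polynomially if and only if $R>b$, and we find the exact rate for every $R>1$. If it is always kept, the error is $\Theta(\gamma^{\log^* t})$, where $\log^*$ is the iterated logarithm. With horizon $H$, always discarding takes polynomially many iterations, while always keeping takes a tower of exponentials of height $H+O(1)$.

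## 1 Introduction

A reinforcement learning (RL) agent can use an improved policy in two ways: as its next actor, or as the policy that its critic evaluates. Policy iteration uses one policy for both. Value-Improved Generalized Optimistic Policy Iteration (VI-GOPI, Oren et al., 2024) separates them. One operator improves the actor. A second operator, such as picking the best few of $n$ sampled actions, improves the result further for the critic alone.

Oren et al. note that dropping the second policy looks wasteful, and explain that a parametric actor may be unable to represent it. This suggests that a sufficiently expressive actor should keep it. The policy is already computed, and the critic rates it at least as highly as the actor in every state. With a horizon of one, keeping it makes the error decay doubly exponentially.

In this work we show that with longer horizons, discarding is what makes the algorithm efficient. We add a *keeping schedule* to VI-GOPI and determine the worst-case error of the actor after $t$ iterations. With $b=n-\ell+1$, $\sigma=\log b/\log R$ and $\lambda=\log(1/\gamma)$, the rates are as follows.

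| The improved policy is kept | Worst-case error |
|---|---|
| finitely often | $\Theta(1/t)$ |
| at iterations $\lceil R^i\rceil$, $R>b$ | $\Theta(t^{-(1-\sigma)})$ |
| at iterations $\lceil R^i\rceil$, $R=b$ | $\Theta(e^{-\sqrt{2\lambda\log t}})$ |
| at iterations $\lceil R^i\rceil$, $1<R<b$ | $\Theta((\log t)^{-\lambda/\log\sigma})$ |
| always, or at any fixed interval | $\Theta(\gamma^{\log^* t})$ |

The slowdown involves no sampling noise, function approximation or over-estimation. It occurs from the uniform policy, in deterministic environments with two actions, for any number of Bellman updates per iteration.

## 2 Background

We consider Markov Decision Processes (MDPs) with finitely many states, at most $A\ge2$ actions, transition kernel $P$ and mean rewards $r(s,a)\in[0,1]$. In the *discounted* setting, $0<\gamma<1$ and we write $h=1/(1-\gamma)$. In the *finite horizon* setting, $\gamma=1$, states include the time step, episodes end after $H$ steps, and $h=H$. Statements concern the discounted setting unless we say otherwise.

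### 2.1 Dynamic Programming

We write $(\pi\cdot q)(s)=\sum_a\pi(a|s)q(s,a)$. The Bellman operator $\mathcal T^\pi q=r+\gamma P(\pi\cdot q)$ is monotone, and its iterates converge to $Q^\pi$. We therefore set $(\mathcal T^\pi)^\infty q=Q^\pi$. The state value is $V^\pi$, the optimal values are $V^*$ and $q^*$, and $\|\cdot\|$ is the infinity norm.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. The iterated logarithm $\log^*t$ is the least $j$ with $\operatorname{tow}(j)\ge t$.

### 2.2 Improvement Operators

The actor takes natural policy gradient (NPG) steps with a fixed step size $\eta>0$:
$$\mathcal I_{npg}(\pi,q)(a|s)\propto\pi(a|s)\,e^{\eta q(s,a)}.$$
The value update uses the Mean-Top-$k$ operator of Oren et al. (2024), in expectation over its samples. We write $\ell$ for the number of retained samples and reserve $k$ for the number of Bellman updates.

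**Definition 1** (Mean-Top-$\ell$ Operator)**.** *Let $1\le\ell<n$. Draw $n$ independent actions from $\pi(s)$ and sort them by $q(s,\cdot)$, breaking ties by order of drawing. Choose one of the best $\ell$ uniformly. Then $\mathcal I_{mtk}(\pi,q)(s)$ is the distribution of the chosen action.*

The case $\ell=1$ is the sampled $\arg\max$, or best-of-$n$. Throughout,
$$b=n-\ell+1\ge2.$$
This is the number of times the worst action must be drawn before it can be chosen.

Our lower bounds need only two properties of the actor. A *lower set* of $q$ at $s$ is a set of the form $\{a:q(s,a)<x\}$.

**Definition 2** (Gradual Operator)**.** *An operator is gradual if, at every state, (i) it does not increase the probability of any lower set, and (ii) it changes each log-probability by at most $\eta(\max_aq(s,a)-\min_aq(s,a))$.*

NPG is gradual. With two actions, so is the softmax policy gradient step, which adds $\eta\,w(s)\pi(a|s)\big(q(s,a)-(\pi\cdot q)(s)\big)$ to the logits, for any state weights $w(s)\in[0,1]$.

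## 3 Value Improvement with a Keeping Schedule

A *keeping schedule* is a set $\mathcal K\subseteq\{1,2,\dots\}$. Let $m(t)=|\mathcal K\cap\{1,\dots,t-1\}|$ count the policies kept before iteration $t$.

**Algorithm 1** VI-GOPI with a keeping schedule.

1. For uniform $\pi^0$, $q^0=0$, $k\in\{1,2,\dots,\infty\}$ and a schedule $\mathcal K$
2. **for** $t=0,1,2,\dots$ **do**
3. $\quad\tilde\pi^t\leftarrow\mathcal I_{npg}(\pi^t,q^t)$
4. $\quad\mu^t\leftarrow\mathcal I_{mtk}(\tilde\pi^t,q^t)$
5. $\quad q^{t+1}\leftarrow(\mathcal T^{\mu^t})^kq^t$
6. $\quad\pi^{t+1}\leftarrow\mu^t$ if $t\in\mathcal K$, and $\pi^{t+1}\leftarrow\tilde\pi^t$ otherwise

The empty schedule gives VI-GOPI. The full schedule gives Generalized Optimistic Policy Iteration (GOPI) with the composition of the two operators. We measure a schedule by its worst-case error
$$E(t)=\sup_{\mathcal M}\|V^*-V^{\pi^t}\|,$$
where the supremum is over MDPs with the given $\gamma$ and $A$. Hidden constants may depend on $n,\ell,\eta,\gamma,A$ and $\mathcal K$. They do not depend on $k$ or on the number of states.

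**Theorem 1** (Price of a Kept Policy)**.** *For every schedule and $t\ge1$, in both the discounted and finite horizon settings,*
$$\|V^*-V^{\pi^t}\|\le h^2\Big(h+\frac{\log(A\ell)}{\eta}\Big)\frac{b^{m(t)}}{t}.\tag{1}$$
*In the discounted setting, $E(t)=\Theta(1/t)$ if $\mathcal K$ is finite, and $\sup_t tE(t)=\infty$ if $\mathcal K$ is infinite.*

The upper bound uses a potential that cannot grow when the policy is discarded and grows by at most a factor $b$ when it is kept. The proof is in Appendix A.4, after the lemmas of Appendices A.1–A.3.

Every lower bound in Theorems 1–4 also holds when line 3 uses arbitrary gradual operators, which may change between iterations.

## 4 Keeping the Improved Policy Rarely

Bound (1) vanishes only if kept policies are exponentially rare. Our second result shows that it is tight for geometric schedules on which it vanishes, and gives the rate for all other geometric schedules.

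**Theorem 2** (Geometric Schedules)**.** *Let $R>1$ and $m(t)=\log_Rt+O(1)$, for example $\mathcal K=\{\lceil R^i\rceil:i\ge0\}$. Let $\sigma=\log b/\log R$ and $\lambda=\log(1/\gamma)$. Then*
$$E(t)=\begin{cases}\Theta\big(t^{-(1-\sigma)}\big)&R>b,\\ \Theta\big(e^{-\sqrt{2\lambda\log t}}\big)&R=b,\\ \Theta\big((\log t)^{-\lambda/\log\sigma}\big)&R<b.\end{cases}$$

In particular, keeping the policy only at iterations $1,2,4,8,\dots$ rules out a polynomial rate for every $n$ and $\ell$.

The cause is an asymmetry of selection. If the worst-looking action has probability $p$, keeping reduces it to order $p^b$. If the action later looks best, keeping multiplies its probability by at most $n/\ell$. An optimal action that looks worst for $T$ iterations thus loses order $b^{m(T)}$ in log-probability, and regains only a bounded amount per iteration. While it recovers, the action leading to its state can also look worst, so the delays compose along a chain.

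The lower bounds construct such a chain, and the upper bounds show that no MDP behaves worse. The proof is in Appendix A.5.

## 5 Keeping the Improved Policy Often

When the policy is always kept, each state of the chain exponentiates the delay of its successor.

**Theorem 3** (Frequent Keeping)**.** *Every schedule satisfies $E(t)=O(\gamma^{\log^*t})$. If $m(t)\ge t^\alpha$ for some $\alpha\in(0,1)$ and all large $t$, then $E(t)=\Theta(\gamma^{\log^*t})$.*

Every schedule therefore converges, and always keeping is the slowest up to a constant factor.

Oren et al. (2024) prove asymptotic convergence of GOPI and VI-GOPI in the finite horizon setting. To compare the two there, let $N_H$ be the least $N$ such that $\|V^*-V^{\pi^t}\|\le1/4$ for all $t\ge N$ and all MDPs of horizon $H$.

**Theorem 4** (Finite Horizon Separation)**.** *If the improved policy is always discarded, $N_H=O(H^3)$. If it is always kept, there is an integer $c$ such that for all $H\ge c$,*
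$$\operatorname{tow}(H-c)\le N_H\le\operatorname{tow}(H+c).$$

Both proofs use the same recursions as Theorem 2 and are in Appendix A.6.

## 6 A Three-State Example

The effect is already large in very small MDPs. Take $n=128$ and $\ell=4$, the values Oren et al. use for VI-DDPG, and let $\eta=\gamma=k=1$.

There are three decision states $c_3,c_2,c_1$, with actions *stop* and *go*. Stopping at $c_j$ pays $(j-1)/8$ and nothing afterwards. Going leads from $c_3$ to $c_2$ to $c_1$ without reward, and going at $c_1$ pays $1$. Hence $V^*(c_3)=1$.

**Proposition 1** (Small Instance)**.** *If the improved policy is always discarded, $V^{\pi^t}(c_3)\ge1-46/t$. If it is always kept, $V^{\pi^t}(c_3)<0.26$ for all $2\le t\le10^{31}$.*

The calculation is in Appendix A.7.

### 6.1 Limitations

(i) The rates are worst-case, and the hard MDP depends on $t$. Keeping can be much faster on a particular MDP. (ii) The actor is tabular and adopts the exact distribution of the chosen action, which idealizes distillation. (iii) The lower bounds rely on very small probabilities. They do not cover actors that restore probability through entropy regularization or uniform mixing. (iv) The matching upper bounds are for NPG with a constant step size and the initialization of Algorithm 1.

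## 7 Related Work

**Convergence Rates.** NPG with exact evaluation has error $O(1/t)$ (Agarwal et al., 2021). Liu et al. (2025) prove this rate for policy mirror descent with finitely many Bellman updates. Our Lemma 3 adapts the potential argument of these works to two operators. Lemma 2 extends the monotonicity argument for modified policy iteration (Puterman & Shin, 1978), which Liu et al. also use. In these analyses the critic evaluates the actor itself.

**Slow Unlearning.** The closest idea to our lower bounds is due to Laroche & Tachet des Combes (2022). They show that undoing $T$ policy gradient updates takes at least $T$ further updates, and that this compounds geometrically along a chain with prescribed action values. Li et al. (2021) construct MDPs on which softmax policy gradient needs $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations. We borrow the idea of chaining delays from these works. Here the actor alone is efficient, and an additional improvement step makes its iteration complexity non-elementary.

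**Sampling-Based Improvement.** Ghasemipour et al. (2021) analyze the best-of-$n$ backup for a fixed sampling policy, and Bhandari et al. (2026) study best-of-$n$ as a single policy improvement step. Repeated selection under a fixed objective is studied in genetic algorithms (Goldberg & Deb, 1991) and in iterated best-of-$n$ distillation (Sessa et al., 2024; Yang et al., 2024). The doubly exponential concentration in Lemma 1 is familiar from that setting. Our results quantify its cost when the ranking changes as the critic learns. On the practical side, GreedyAC (Neumann et al., 2023) samples from a separate, more slowly concentrating policy. Dong et al. (2026) report that a best-of-$n$ distillation baseline performs poorly, which they attribute to its moving target.

## 8 Conclusions

We asked how often a value-improved actor-critic can keep its improved policy. Each kept policy costs at most a factor $b=n-\ell+1$ in the worst-case bound. Geometric schedules retain a polynomial rate exactly when their ratio exceeds $b$, and always keeping raises the iteration complexity from polynomial in the horizon to a tower. Separating the evaluated policy from the actor is therefore valuable even when the actor can represent every policy.

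## A Proofs

We omit the state when it is fixed. The constant $C$ may change between occurrences. Lemmas 1–4 and 6 hold in both the discounted and finite horizon settings.

### A.1 The Operator and the Iterates

For $X\sim\mathrm{Bin}(n,p)$, define $g(p)=\frac1\ell\mathbb E(X-b+1)_+$.

**Lemma 1.** *Let $\mu=\mathcal I_{mtk}(\pi,q)$.*

1. *Every set $B$ of actions satisfies $g(\pi(B))\le\mu(B)\le\frac n\ell\pi(B)$. The first inequality is an equality for lower sets.*
2. *The function $g$ is increasing and convex, $g(0)=0$, and $g(p)<p$ on $(0,1)$.*
3. *$p^b/\ell\le g(p)\le\binom nb p^b$.*
4. *There is $c_0>0$ such that the $m$-fold iterate satisfies $g^{\circ m}(1/2)\le e^{-c_0b^m}$ for all $m\ge0$.*

*Proof.* (1) Suppose $X$ samples lie in $B$. Since $b-1$ samples are dropped, between $(X-b+1)_+$ and $X$ retained samples lie in $B$. Samples in a lower set are dropped first.

(2) We have $g(0)=0$ and $g(1)=1$. The derivative $g'(p)=\frac n\ell\Pr(\mathrm{Bin}(n-1,p)\ge b-1)$ is nonnegative and strictly increasing.

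(3) Combine $\frac1\ell\Pr(X\ge b)\le g(p)\le\Pr(X\ge b)$ with $p^b\le\Pr(X\ge b)\le\binom nbp^b$.

(4) By (2), $z_m=-\log g^{\circ m}(1/2)$ increases from $\log2$ to infinity. By (3), $z_{m+1}\ge bz_m-n$, so $z_{m+1}-n\ge b(z_m-n)$. Iterate from the first $m$ with $z_m>n$. $\square$

Define $u^{t+1}=\tilde\pi^t\cdot q^t$. For $t\ge1$, let $d^t=V^*-u^t$ and $e_t=\|d^t\|$.

**Lemma 2.** *For any gradual actor and any schedule,*
$$0\le q^t\le\mathcal T^{\mu^t}q^t\le q^{t+1}\le Q^{\mu^t}\le q^*.$$
*Moreover, $d^t$ is nonnegative and nonincreasing.*

*Proof.* **Step 1:** Let $B$ be a lower set of $q^{t+1}$. Then
$$\mu^{t+1}(B)=g(\tilde\pi^{t+1}(B))\le g(\pi^{t+1}(B))\le\mu^t(B).$$
The last inequality is Lemma 1(2) if $\pi^{t+1}=\mu^t$, and Lemma 1(1) if $\pi^{t+1}=\tilde\pi^t$. Since this holds for every lower set, $\mu^{t+1}\cdot q^{t+1}\ge\mu^t\cdot q^{t+1}$.

**Step 2:** We have $q^0=0\le\mathcal T^{\mu^0}q^0$. If $q^t\le\mathcal T^{\mu^t}q^t$, then $(\mathcal T^{\mu^t})^iq^t$ increases to $Q^{\mu^t}$. This gives the claimed chain at $t$. With Step 1, it also gives $q^{t+1}\le\mathcal T^{\mu^t}q^{t+1}\le\mathcal T^{\mu^{t+1}}q^{t+1}$, which continues the induction.

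**Step 3:** Neither operator decreases the expectation of its argument $q$. Hence
$$u^{t+1}\le\pi^{t+1}\cdot q^t\le\pi^{t+1}\cdot q^{t+1}\le u^{t+2}\le V^*.\qquad\square$$

Fix an optimal action $a^*$ at each state, and let $P^*$ be the resulting transition matrix. In the finite horizon setting we omit terminal states from $P^*$. For $t\ge1$, Lemma 2 gives $q^t\ge r+\gamma Pu^t$, so
$$q^t(\cdot,a^*)\ge V^*-\gamma P^*d^t.\tag2$$
Also $\pi^t\cdot q^*\ge\pi^t\cdot q^{t-1}\ge u^t$. The difference $V^*-V^\pi$ is the expected discounted sum of $V^*-\pi\cdot q^*$ along trajectories of $\pi$. Therefore
$$\|V^*-V^{\pi^t}\|\le he_t.\tag3$$

### A.2 Upper Bounds

In this section the actor is NPG. Let $\Delta_t(s)=-\log\pi^t(a^*|s)$, and define $\tilde\Delta_t$ likewise from $\tilde\pi^t$.

**Lemma 3.** *For $t\ge1$, at every state,*
$$\Delta_t+\eta t\,d^t\le b^{m(t)}\,h\big(\log(A\ell)+\eta h\big).$$
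*In the finite horizon setting, $h$ may be replaced by the number of steps remaining.*

*Proof.* The normalizer $Z=\sum_a\pi^t(a)e^{\eta q^t(a)}$ satisfies
$$\log Z=\eta u^{t+1}-\mathrm{KL}(\tilde\pi^t\|\pi^t)\le\eta u^{t+1}.$$
Since $\tilde\Delta_t=\Delta_t-\eta q^t(\cdot,a^*)+\log Z$, inequality (2) gives
$$\tilde\Delta_t+\eta d^{t+1}\le\Delta_t+\eta\gamma P^*d^t.\tag4$$
Let $G=\sum_{i\ge0}(\gamma P^*)^i$ and define the vector
$$\Phi_t=G\big(\Delta_t+(\log\ell)\mathbf 1+\eta d^t\big)+\eta\sum_{i=1}^{t-1}d^i.$$
By (4) and $G\gamma P^*+I=G$,
$$G\big(\tilde\Delta_t+(\log\ell)\mathbf 1+\eta d^{t+1}\big)+\eta\sum_{i=1}^{t}d^i\le\Phi_t.$$
If $t\notin\mathcal K$, the left side equals $\Phi_{t+1}$. If $t\in\mathcal K$, Lemma 1 and $b\ge2$ give
$$\Delta_{t+1}+\log\ell\le b\tilde\Delta_t+2\log\ell\le b(\tilde\Delta_t+\log\ell).$$
All other terms are nonnegative, so in this case $\Phi_{t+1}\le b\Phi_t$.

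Thus $\Phi_t\le b^{m(t)}\Phi_1$. Since $\pi^1$ is uniform, $\Phi_1\le G(\log(A\ell)\mathbf 1+\eta V^*)$. Finally, $G\ge I$ entrywise and $d^t$ is nonincreasing, so $\Phi_t\ge\Delta_t+\eta t\,d^t$. $\square$

The next lemma shows that once the critic is accurate to a given level, further keeping cannot obstruct progress to that level.

**Lemma 4.** *Let $1\le T\le T'<T''$, fix a state $s$, and let $y\ge\gamma(P^*d^T)(s)$. Then, at $s$,*
$$d^{T''}\le y+V^*\exp\Big(\Delta_T-\eta(T''-T')\big(y-\gamma P^*d^{T'}\big)\Big).$$

*Proof.* For $t\ge T$, let $B_t=\{a:q^t(a)<V^*-y\}$. These lower sets shrink with $t$, and by (2) they exclude $a^*$. Consider the odds
$$O_t=\frac{\pi^t(B_t)}{\pi^t(a^*)},\qquad\tilde O_t=\frac{\tilde\pi^t(B_t)}{\tilde\pi^t(a^*)}.$$
We have $O_T\le e^{\Delta_T}$. By (2), $\tilde O_t\le O_t\exp(-\eta(y-\gamma P^*d^t))$.

Put $p=\tilde\pi^t(B_t)$ and $x=\tilde\pi^t(a^*)$. Lemma 1(1), applied to $B_t$ and $B_t\cup\{a^*\}$, gives $\mu^t(B_t)=g(p)$ and $\mu^t(a^*)\ge g(p+x)-g(p)$. For $p>0$, convexity bounds the latter below by $xg(p)/p$. Hence $\mu^t(B_t)/\mu^t(a^*)\le\tilde O_t$, which is also true for $p=0$. It follows that $O_{t+1}\le\tilde O_t$ whether or not $t\in\mathcal K$.

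The quantities $y-\gamma P^*d^t$ are nonnegative and nondecreasing. So $\tilde O_{T''-1}$, and with it $\tilde\pi^{T''-1}(B_{T''-1})$, is at most the exponential in the statement. Finally, $V^*-q^{T''-1}(a)$ is at most $y$ outside $B_{T''-1}$ and at most $V^*$ inside it. $\square$

**Lemma 5.** *Let $\gamma<1$. There is a constant $C_1$ such that the times*
$$U_0=1,\qquad U_{j+1}=U_j+2\tau_j,\qquad\tau_j=\big\lceil C_1\gamma^{-j}(b^{m(U_j)}+j)\big\rceil\tag5$$
*satisfy $E(t)\le h(h+1)\gamma^j$ for all $t\ge U_j$.*

*Proof.* Let $\epsilon_j=\gamma^j(h+1-2^{-j})$. Then $\epsilon_j\ge\gamma^j$ and $\epsilon_{j+1}=\gamma\epsilon_j+(\gamma/2)^{j+1}$. By (3) and Lemma 2, it suffices to prove $e_{U_j}\le\epsilon_j$ by induction.

**Base Case:** $e_1\le h=\epsilon_0$.

For the inductive step, put $T=U_j$ and $\theta=(1+\gamma)/2$. Lemma 3 gives $\Delta_T\le Cb^{m(T)}$.

**Step 1:** Apply Lemma 4 with $T'=T$, $T''=T+\tau_j$ and $y=(\gamma+\theta)\epsilon_j/2$. Here $y-\gamma P^*d^T\ge(\theta-\gamma)\gamma^j/2$, so the second term in Lemma 4 is at most
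$$h\exp\Big(Cb^{m(T)}-\tfrac12\eta C_1(\theta-\gamma)(b^{m(T)}+j)\Big).$$
For $C_1$ large, independently of $j$, this is at most $(\theta-\gamma)\gamma^j/2$. Hence $e_{T+\tau_j}\le\theta\epsilon_j$.

**Step 2:** Apply Lemma 4 with the same $T$, but with $T'=T+\tau_j$, $T''=U_{j+1}$ and $y=\gamma\epsilon_j$. By Step 1, $y-\gamma P^*d^{T'}\ge(1-\theta)\gamma^{j+1}$. For $C_1$ large, the same estimate bounds the second term by $(\gamma/2)^{j+1}$. Hence $e_{U_{j+1}}\le\epsilon_{j+1}$. $\square$

### A.3 The Lower Bound Construction

In this section the actor is any gradual operator. Fix integers $L\ge1$, $J\ge0$ and a reward $\zeta\in(0,1]$. The decision states form a line
$$s_J\to\cdots\to s_1\to s_0=z_L\to\cdots\to z_1.$$
The action *go* moves to the right without reward, except at $z_1$, where it pays $\zeta$ and leaves the line. The action *stop* always leaves the line. All rewards after leaving are zero.

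Stopping pays $0$ at each $z_i$ and $x_jv_j$ at $s_j$, where
$$v_j=\zeta\gamma^{L-1+j},\qquad x_j=\tfrac12-2^{-j-1}.$$
Thus $V^*(s_j)=v_j$.

Call $s_j$ *blocked until $T$* if $V^{\pi^t}(s_j)$ and $V^{\mu^t}(s_j)$ are both below $x_{j+1}v_j$ for all $t<T$. In that case
$$\|V^*-V^{\pi^t}\|\ge v_j/2\quad\text{for all }t<T.\tag6$$

**Lemma 6.** *For every integer $T_0\ge1$ there is $L$, independent of $\zeta$, $J$ and $k$, with the following property. Suppose integers $T_0\le\dots\le T_J$ satisfy*
$$\eta v_{j+1}T_{j+1}+\big(m(T_{j+1})+1\big)\log n+j+3\le c_0b^{m(T_j)}\tag7$$
*for $0\le j<J$. Then each $s_j$ is blocked until $T_j$.*

*Proof.* **Base Case:** All entries of $q^t$ lie in $[0,1]$. An actor step multiplies any probability by at least $e^{-\eta}$, and $\mathcal I_{mtk}$ sends a probability $p$ to at least $p^b/\ell$. So there is $\delta>0$, depending only on $T_0,\eta,n,\ell$, such that $\pi^t$ and $\mu^t$ stop with probability at least $\delta$ at every state for $t<T_0$. Their values at $s_0$ are at most $(1-\delta)^Lv_0$. Choose $L$ with $(1-\delta)^L<1/4=x_1$.

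**Induction Hypothesis:** $s_j$ is blocked until $T_j$.

**Step 1:** For $1\le t\le T_j$, Lemma 2 gives
$$q^t(s_{j+1},go)\le\gamma V^{\mu^{t-1}}(s_j)<x_{j+1}v_{j+1}=q^t(s_{j+1},stop).$$
During these iterations $\{go\}$ is a lower set. Actor steps do not increase its probability, and each kept policy applies $g$ to it. Since $\pi^1$ is uniform, Lemma 1(4) gives
$$\pi^{T_j}(go|s_{j+1})\le\exp(-c_0b^{m(T_j)}).$$

**Step 2:** At $s_{j+1}$ we have $0\le q^t\le v_{j+1}$. An actor step therefore multiplies the probability of *go* by at most $e^{\eta v_{j+1}}$, and $\mathcal I_{mtk}$ multiplies it by at most $n$. For $T_j\le t<T_{j+1}$, its probability under both $\pi^t$ and $\mu^t$ is at most
$$\exp\Big(-c_0b^{m(T_j)}+\eta v_{j+1}T_{j+1}+(m(T_{j+1})+1)\log n\Big)<2^{-j-3},$$
by (7). Both values at $s_{j+1}$ are then below $(x_{j+1}+2^{-j-3})v_{j+1}=x_{j+2}v_{j+1}$.

For $t<T_j$, the hypothesis shows that neither action is worth more than $x_{j+1}v_{j+1}$ under either policy. Hence $s_{j+1}$ is blocked until $T_{j+1}$. $\square$

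One choice of times is used repeatedly. Take $\zeta=1$, $T_0\ge3$ and
$$T_{j+1}=\lfloor c_1b^{m(T_j)}\rfloor,\qquad c_1=\frac{c_0}{\eta+\log n+1}.\tag8$$
If this sequence is strictly increasing, then $j+3\le T_{j+1}$. Since also $m(T_{j+1})+1\le T_{j+1}$, condition (7) holds.

### A.4 Proof for Theorem 1

Bound (1) follows from Lemma 3 and (3).

**Finite $\mathcal K$:** Bound (1) gives $E(t)=O(1/t)$. For the lower bound, take a single decision with rewards $1/t$ and $0$, and let $p$ be the probability of the worse action. Each actor step adds at most $\eta/t$ to $\log(\ell/p)$, and each kept policy multiplies it by at most $b$. After $t$ iterations, $\log(\ell/p)\le b^{|\mathcal K|}(\log(2\ell)+\eta)$. The error $p/t$ is therefore $\Omega(1/t)$.

**Infinite $\mathcal K$:** Fix an integer $\nu>1/\gamma$. For a large integer $M$, let $T_j$ be the least time with $m(T_j)=M\nu^j$, and take $L$ from Lemma 6. For $M$ large, the terms after the first on the left of (7) sum to at most $\frac12c_0b^{m(T_j)}$, for every $j$.

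Put $\Lambda=c_0b^M/(2\eta)$. Since $T_j\ge M\nu^j$, we have $\gamma^jT_j\to\infty$. We can therefore choose $J$ with
$$\gamma^JT_J=\max_{j\le J}\gamma^jT_j\qquad\text{and}\qquad\zeta:=\frac{\Lambda}{\gamma^{L-1+J}T_J}\le1.$$
Then $v_jT_j\le v_JT_J=\Lambda$ for all $j\le J$, so (7) holds. By (6), $E(T_J-1)\ge\Lambda/(2T_J)$. Letting $M\to\infty$ shows that $tE(t)$ is unbounded. $\square$

### A.5 Proof for Theorem 2

Here $b^{m(t)}=\Theta(t^\sigma)$. In each case we choose $T_0$, $L$ and $\zeta$ independently of $J$. Then (6) gives $E(t)=\Omega(\gamma^j)$ for $t<T_j$, while Lemma 5 gives $E(t)=O(\gamma^j)$ for $t\ge U_j$.

**Case $\sigma<1$:** The upper bound is (1). For the lower bound, let $T_j=\lceil T_0\gamma^{-j/(1-\sigma)}\rceil$. The left side of (7) is at most
$$C\zeta T_0^{1-\sigma}T_j^\sigma+C\log T_j,$$
with $C$ independent of $j$, $\zeta$ and $T_0\ge3$. Choosing $T_0$ large and then $\zeta$ small ensures (7). The least $j$ with $\gamma^{-j/(1-\sigma)}>t$ has $\gamma^j\ge\gamma t^{-(1-\sigma)}$.

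**Case $\sigma=1$:** Since $j<U_j$, recursion (5) gives $U_{j+1}\le C\gamma^{-j}U_j$. Hence $\log U_j\le\lambda(j+C)^2/2$. For large $t$ we thus have $t\ge U_j$ for some $j\ge\sqrt{2\log t/\lambda}-C$, which gives the upper bound.

For the lower bound, let $T_j=\lceil T_0\gamma^{-j(j+1)/2}\rceil$. Then $\gamma^{j+1}T_{j+1}\le2T_j$, and the left side of (7) is at most $2\eta\zeta T_j+C\log T_j$. Again (7) holds for $T_0$ large and $\zeta$ small. We have $T_j>t$ for $j=\lfloor\sqrt{2\log t/\lambda}\rfloor+1$.

**Case $\sigma>1$:** Recursion (5) gives $\log U_{j+1}\le\sigma\log U_j+C(j+1)$. Dividing by $\sigma^{j+1}$ and summing gives $\log U_j\le C\sigma^j$.

For $T_0$ large, the times (8) increase strictly and satisfy $\log T_{j+1}\ge\sigma\log T_j-C$. Taking $\log T_0\ge1+C/(\sigma-1)$ gives $\log T_j\ge\sigma^j$.

Both bounds therefore apply with $j=\log\log t/\log\sigma+O(1)$, for which $\gamma^j=\Theta((\log t)^{-\lambda/\log\sigma})$. $\square$

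### A.6 Proofs for Theorems 3 and 4

*Proof of Theorem 3.* **Upper bound:** Both $j$ and $m(U_j)$ are below $U_j$, so (5) gives
$$U_{j+1}\le2^{CU_j}\tag9$$
for some $C\ge2$. Then $y_j=2CU_j$ satisfies $y_{j+1}\le2C\cdot2^{y_j/2}\le2^{y_j}$. Hence $U_j\le\operatorname{tow}(j+j_0)$ for a constant $j_0$. Lemma 5 gives $E(t)=O(\gamma^{\log^*t})$.

**Lower bound:** Use the times (8) and put $y_j=T_j^{\alpha/2}$. For $T_0$ large, $T_{j+1}\ge\frac12c_12^{y_j^2}$, and so $y_{j+1}\ge2^{y_j}$. The times increase strictly and $T_j\ge\operatorname{tow}(j)$. Apply (6) with $j=\log^*t+1$. $\square$

*Proof of Theorem 4.* The bound for discarding is (1). Suppose the policy is always kept.

**Lower bound:** Use the preceding construction with $\alpha=1/2$, $\gamma=\zeta=1$ and $J=H-L$. The constant $L$ does not depend on $H$, and $v_J=1$. By (6), the error is at least $1/2$ for all $t<\operatorname{tow}(H-L)$.

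**Upper bound:** Let $\epsilon_j=(1-2^{-j})/4$. We construct strictly increasing times $U_j$, independent of the MDP and of $H$, such that $d^{U_j}\le\epsilon_j$ at all states with at most $j$ steps remaining. Start with $U_0=1$.

Consider a state with $j+1$ steps remaining. There $V^*\le j+1$, and Lemma 3 gives $\Delta_{U_j}\le C(j+1)^2b^{U_j}$. Put $\delta_j=2^{-j-4}$ and apply Lemma 4 with $T=T'=U_j$ and $y=\epsilon_j+\delta_j$. It gives $d^{U_{j+1}}\le\epsilon_j+2\delta_j=\epsilon_{j+1}$ for
$$U_{j+1}=U_j+\left\lceil\frac{C(j+1)^2b^{U_j}+\log((j+1)/\delta_j)}{\eta\delta_j}\right\rceil.$$
States with fewer steps remaining retain their bound by Lemma 2.

These times satisfy (9), so $U_H\le\operatorname{tow}(H+j_0)$ for a constant $j_0$. For $t\ge2$ we have $\pi^t=\mu^{t-1}$, and Lemma 2 gives $V^{\pi^t}\ge\mu^{t-1}\cdot q^{t-1}\ge u^t$. The error is therefore at most $1/4$ for all $t\ge U_H$. $\square$

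### A.7 Proof for Proposition 1

For discarding, (1) bounds the error by $9(3+\log8)/t<46/t$.

For keeping, write $z_j^t=-\log_2\pi^t(go|c_j)$, so that $z_j^1=1$. We have $b=125$ and $\binom{128}{125}<2^{19}$. If *go* looks strictly worse at $c_j$ in iteration $t$ and $z_j^t\ge1$, Lemma 1 gives
$$z_j^{t+1}\ge125z_j^t-19\ge100z_j^t.$$
Every iteration multiplies a probability by at most $32e<2^7$, so always $z_j^{t+1}\ge z_j^t-7$.

Since $q^1=r$, *go* looks worse at $c_2$ and $c_3$ in iteration $1$. Thus $z_2^2\ge106$, and $z_2^t\ge8$ for $2\le t\le16$. For these $t$, Lemma 2 gives
$$q^t(c_3,go)\le V^{\pi^t}(c_2)\le\tfrac18+2^{-8}<\tfrac14.$$
So *go* looks worse at $c_3$ in iterations $1,\dots,16$, and $z_3^{17}\ge100^{16}=10^{32}$. It follows that $z_3^t\ge8$ for all $2\le t\le10^{31}$. Throughout this range, $V^{\pi^t}(c_3)\le\frac14+2^{-8}<0.26$. $\square$
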